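\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\lev}{lev}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\Large Robust Submodular Maximization\\ with a Linear Number of Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust submodular maximization asks for $k$ elements that remain valuable after an adversary deletes $\tau$ of them. It models feature selection, sensor placement, and data summarization under failures. For general monotone submodular objectives, constant factor approximations were known only for $\tau=o(k)$. We show that they exist whenever the deleted fraction $\delta=\tau/k$ is bounded away from one: a single set, found by a deterministic greedy rule, is a $\frac{1-\delta}{2-\delta}$ approximation for every $\delta$ at once. We prove that exceeding
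$\rho(\delta)=(1-\delta)(1-e^{-1/(1-\delta)})$
requires exponentially many queries, so this rule is within a factor of $1.3$ of the best possible. We then give a randomized algorithm that comes arbitrarily close to $\rho(\delta)$ for every $\delta\ge 0.9$. This determines the optimal approximation ratio exactly in that range.
\end{abstract}

\section{Introduction}

We consider the following selection problem. The input is a ground set $V$ of size $n$, integers $0\le\tau<k\le n$, and a set function $f$ on $V$. We pick $k$ elements, and an adversary who sees our choice removes $\tau$ of them. We are paid the value of what is left, so we would like to compute
\begin{equation}\label{problem}
\OPT=\max_{S\subseteq V,\ |S|=k} g(S),\qquad\text{where}\qquad g(S)=\min_{Z\subseteq S,\ |Z|=\tau}f(S\setminus Z).
\end{equation}

Feature selection is a typical example. There $f$ measures the information that a set of features carries about the label, and some features may be missing or corrupted at test time \cite{globerson}. Krause et al.~\cite{krause} introduced Problem~\eqref{problem} with this application and sensor failures in mind.

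We write $A+u$ for $A\cup\{u\}$ and $f(u\mid A)$ for the gain $f(A+u)-f(A)$. We assume that $f(\emptyset)=0$, that gains are nonnegative ($f$ is \emph{monotone}), and that $f(u\mid A)$ does not increase as $A$ grows ($f$ is \emph{submodular}). Algorithms access $f$ through value queries. Throughout,
\[
s=k-\tau\qquad\text{and}\qquad\delta=\tau/k
\]
denote the number of surviving elements and the deleted fraction.

Without deletions, the greedy algorithm has ratio $1-1/e$ \cite{nwf}, and polynomially many queries cannot do better \cite{nw}. A single deletion can destroy the greedy solution, because nearly all of its value may sit in its first element. Orlin, Schulz, and Udwani \cite{orlin} gave the first constant factor guarantees: $1-1/e-\eps$ for constant $\tau$, and $0.387$ for $\tau=o(\sqrt k)$. Bogunovic et al.~\cite{bogunovic17} extended the ratio $0.387$ to $\tau=o(k)$, up to logarithmic factors.

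These algorithms reserve part of the budget for backup elements and spend the rest on an ordinary solution. The backup part is much larger than $\tau$, so it does not fit once $\tau$ is a fixed fraction of $k$. To our knowledge, it has remained open whether any constant ratio is possible in this regime. For example, when half of the elements are deleted, the known guarantees for general $f$ are of order $1/k$, while the known barrier is $1-1/e$.

\textbf{Our Contributions:} We answer this question and locate the best ratio. Define
\[
\rho(\delta)=(1-\delta)\left(1-e^{-1/(1-\delta)}\right).
\]
\begin{itemize}
\item We give a deterministic polynomial time algorithm with ratio $\frac{1-\delta}{2-\delta}$ for all $k$ and $\tau$. The algorithm does not need to know $\tau$. Its ratio exceeds $0.387$ for every $\tau\le0.36k$.
\item For every fixed $\delta\in(0,1)$, we prove that any fixed improvement on $\rho(\delta)$ takes $e^{\Omega(k)}$ queries. This barrier is less than $1.3$ times the guarantee above.
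\item For every $\delta\ge0.9$, we give a randomized polynomial time algorithm whose ratio is arbitrarily close to $\rho(\delta)$. Hence $\rho(\delta)$ is the exact threshold in this range.
\item When $\delta$ tends to one, we determine the best ratio up to a constant factor for $s\ge\sqrt{k\log k}$, and up to a logarithmic factor for all $s$.
\end{itemize}

We do not determine the exact constant for $\delta<0.9$. Table~\ref{values} shows the gap that remains.

\section{Related Work}\label{related}

Krause et al.~\cite{krause} match the optimal value with a set that is larger than $k$ by a logarithmic factor, in time exponential in $\tau$. Taking the $k$ best singletons gives ratio $1/s$ \cite{orlin}. Two earlier papers allow $\tau$ to be linear in $k$ under further assumptions. Tzoumas et al.~\cite{tzoumas} obtain a ratio that depends on the curvature of $f$. Bogunovic, Zhao, and Cevher \cite{bogunovic18} obtain one that depends on how far $f(S)$ can fall below the sum of the singleton values in $S$. Neither ratio stays bounded away from zero over all monotone submodular functions.

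Deletion-robust summarization \cite{kazemi,mirzasoleiman} is a different problem. There the algorithm stores more than $k$ elements and chooses its solution after it sees the deletions. Robustness to later \emph{additions} arises in consistent maximization, where Fu, Zhang, and Tao \cite{fu} recently found the optimal ratio for polynomially many queries.

Our lower bounds use the hidden partition method of Nemhauser and Wolsey \cite{nw} and Vondr\'ak \cite{vondrak}. Svitkina and Fleischer \cite{svitkina} showed that a submodular function can hide a set of given size with a very small value. We use a function of their form in Proposition~\ref{few}. Their result also means that $g$ cannot be evaluated efficiently, so an algorithm cannot simply compare candidate solutions.

\subsection{Balanced Sets and Submodular Minimization}

Our algorithms look for sets whose value is spread evenly over their elements. For coverage functions, this is the maximin support objective from committee elections. The greedy rule in Section~\ref{sec-greedy} is the rule of S\'anchez-Fern\'andez et al.~\cite{mms}, written for a general $f$. Cevallos and Stewart \cite{cevallos} showed that it is a $2$-approximation for maximin support. Our contribution in that section is the comparison with the robust optimum.

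We use three other known tools. First, submodular functions can be minimized in polynomial time \cite{iff}, and the convolution of a submodular function with an additive one is submodular \cite{lovasz}. Second, a rounding procedure that fails can be made to return a violated constraint, as in Carr et al.~\cite{carr}. Third, we learn sampling weights with the sleeping experts update of Freund et al.~\cite{freund}. Running times count value queries and operations on real numbers.

\section{Guarantees for Balanced Greedy Selection}\label{sec-greedy}

We do not separate backup elements from ordinary ones. We ask that every subset of the solution be worth an amount proportional to its size.

\begin{definition}
A set $I$ is \emph{$\ell$-balanced} if $f(A)\ge\ell|A|$ for all $A\subseteq I$. The \emph{level} of an element $u\notin I$ is
\[
\lev(u\mid I)=\min_{A\subseteq I}\frac{f(A+u)}{|A|+1}.
\]
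We fix a minimizer $A_u$ and call it the \emph{blocker} of $u$. The element $u$ is \emph{$\ell$-blocked} if $\lev(u\mid I)\le\ell$. For $U\subseteq V\setminus I$, we write $A_U=\bigcup_{u\in U}A_u$.
\end{definition}

An $\ell$-balanced set $S$ of size $k$ has $g(S)\ge\ell s$. The \emph{balanced greedy} algorithm starts with the empty set and adds an element of largest level until it has $k$ elements. Each level takes $O(k)$ submodular minimizations to compute. Pseudocode is given as Algorithm~\ref{alg-greedy} in the appendix.

\begin{theorem}\label{greedy-theorem}
Balanced greedy runs in polynomial time. For every $0\le\tau<k$, its output $S$ satisfies
\[
g(S)\ge\frac{k-\tau}{2k-\tau}\,\OPT=\frac{1-\delta}{2-\delta}\,\OPT.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\ell$ be the last level chosen, and let $T$ be the set of survivors. Then $f(T)\ge\ell s$. At least $s$ elements of the optimal solution were not deleted, and any $s$ of them are worth at least $\OPT$. We append those that are missing from $T$, together with their blockers. Submodularity shows that this raises the value by at most $\ell$ per appended element. We append at most $s$ optimal elements and at most $\tau$ deleted ones, so $\OPT\le f(T)+\ell k$. The appendix has the full argument.
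\end{proof}

The guarantee tends to zero as $\delta$ tends to one. The next result shows that this is unavoidable.

\begin{proposition}\label{hard}
Fix $\delta\in(0,1)$ and $\eps>0$. There is a $c>0$ such that the following holds for all large $k$, with $\tau=\lfloor\delta k\rfloor$. For every randomized algorithm that makes at most $e^{ck}$ queries, there is an instance with $n=O(k)$ on which its output $S$ satisfies
\[
g(S)\le(\rho(\delta)+\eps)\,\OPT
\]
with probability at least $1-e^{-ck}$.
\end{proposition}

The instance hides two sets. The first is the optimal solution, in which any $s$ elements have value close to one. An algorithm that misses it collects value about $1-e^{-k/s}$. The second hidden set contains slightly more than a $1-\delta$ fraction of all elements, and these cover only the same fraction of the value. The adversary arranges for all survivors to lie in the second set. These two losses are the two factors of $\rho(\delta)$.

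The quotient of the bounds in Proposition~\ref{hard} and Theorem~\ref{greedy-theorem} is $(2-\delta)(1-e^{-1/(1-\delta)})$. Its maximum is about $1.298$, near $\delta=0.44$.

We also consider the case where only a vanishing fraction of the elements survive.

\begin{proposition}\label{few}
Let $s\le k/4$ and $Q\ge2$. For every randomized algorithm that makes at most $Q$ queries, there is an instance with $n=4k$ on which
\[
\E[g(S)]\le O\left(\frac sk+\frac{\log(Qs)}{s}\right)\OPT.
\]
\end{proposition}

Balanced greedy and the best singletons give ratios $\frac{s}{k+s}$ and $\frac1s$. With polynomially many queries, the better of these two ratios is therefore within a factor $O(\log k)$ of optimal for every $\tau$. For $s\ge\sqrt{k\log k}$, the optimal ratio is $\Theta(s/k)$.

\section{Guarantees for Balanced Sampling}\label{sec-sampling}

To match Proposition~\ref{hard}, we want $k$ elements with total value $(1-e^{-k/s})\OPT$ that also share this value evenly. The classical greedy algorithm attains the total, but concentrates it in the early elements. Our second algorithm, \emph{balanced sampling}, draws each element at random from those that have a large gain and keep the solution balanced.

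\begin{theorem}\label{sampling-theorem}
Let $0<\eps\le1/2$, let $k\ge8\eps^{-2}\ln(2k)$, and let $0.9k\le\tau<k$. There is a randomized algorithm, with expected running time polynomial in $n$ and $1/\eps$, whose output always satisfies
\[
g(S)\ge(1-2\eps)\,\rho(\delta)\,\OPT.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Guess $\OPT$ and scale it to $s$. We try to keep the solution $\lambda$-balanced, where $\lambda=(1-\eps)\rho(\delta)$. If many optimal elements become blocked, their blockers form a large subset of our solution that has low value. We can find such a subset by greedy maximum coverage, and we call it a \emph{witness}.

Suppose first that we could sample from the optimal solution. Any $s$ of its elements have full value, so a fresh sample tends to have a large gain on any given subset of the earlier samples. We express this as an exponential moment inequality, which is strong enough for a union bound over all large subsets. A witness is then unlikely to appear.

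Since the optimal solution is unknown, we sample according to weights. When a witness appears, it usually exposes a moment inequality that the optimal solution satisfies and our weights violate. We update the weights and start again. This can happen only polynomially many times.

It is possible to run out of eligible elements without finding a witness. We then finish with balanced greedy. Either the result has small blockers, which makes it a $1-\delta$ approximation, or we learn that the guess was too large. The appendix gives the algorithm and the complete proof.
\end{proof}

Two features of the proof produce the exact constant. First, a plain union bound over the subsets that omit an $\eta$ fraction of the solution costs a term of order $\eta\log(1/\eta)$, while we can only afford order $\eta$. Requiring each sample to have a large gain on the \emph{whole} current solution limits how far its gain on such a subset can fall short. This reduces the cost to order $\eta^2\log(1/\eta)$. Second, we never compare the solutions found for different guesses, since we cannot evaluate $g$. Each guess is either refuted or produces the final output.

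The assumption $\delta\ge0.9$ ensures that eligible optimal elements outnumber the survivors by a large enough factor for the union bound. We do not know the smallest $\delta$ at which $\rho(\delta)$ is attainable.

\section{Appendix: Algorithms and Numerical Values}

Algorithms~\ref{alg-test} and~\ref{alg-trial} are the subroutines of balanced sampling. Section~\ref{proof-sampling} defines $\lambda$, $F$, and $z$, and gives the loop that calls these subroutines.

\begin{algorithm}[H]
\begin{algorithmic}
\State Input: a starting set $I$ with $|I|<k$, empty by default
\State $S\gets I$
\While{$|S|<k$}
  \State choose $u\in V\setminus S$ with the largest $\lev(u\mid S)$
  \State $\ell\gets\lev(u\mid S)$
  \State $S\gets S+u$
\EndWhile
\State return $(S,\ell)$
\end{algorithmic}
\caption{Balanced greedy}
\label{alg-greedy}
\end{algorithm}

\begin{algorithm}[H]
\begin{algorithmic}
\State compute the $\ell$-blocked elements $u\notin I$ and their blockers $A_u$
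\State if there are none, return ``pass''
\State $B\gets\emptyset$
\For{$\lceil2.1s\rceil$ rounds}
  \State choose an $\ell$-blocked $u$ with the largest $|A_u\setminus B|$
  \State $B\gets B\cup A_u$
  \State if $|B|\ge0.7k$, return $B$
\EndFor
\State return ``pass''
\end{algorithmic}
\caption{$\textsc{Test}(I,\ell)$}
\label{alg-test}
\end{algorithm}

\begin{algorithm}[H]
\begin{algorithmic}
\State Input: positive weights $(x_u)_{u\in V}$
\State $S_0\gets\emptyset$
\For{$j=1,\dots,k$}
  \State if $\textsc{Test}(S_{j-1},\lambda)$ returns a set $B$, stop and \textbf{report} $B$
  \State $C_j\gets\{u\notin S_{j-1}:\ \lev(u\mid S_{j-1})>\lambda\text{ and }F(u\mid S_{j-1})\ge z(S_{j-1})\}$
  \If{$C_j=\emptyset$}
    \State $(S,\ell)\gets$ balanced greedy started from $S_{j-1}$
    \State if $\ell\ge\lambda$ or $\textsc{Test}(S,\ell)$ passes, stop and \textbf{output} $S$
    \State otherwise, stop and \textbf{reject} the guess
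  \EndIf
  \State draw $v_j$ from $C_j$ with probability proportional to its weight
  \State $S_j\gets S_{j-1}+v_j$
\EndFor
\State \textbf{output} $S_k$
\end{algorithmic}
\caption{One trial of balanced sampling}
\label{alg-trial}
\end{algorithm}

\begin{table}[H]
\centering
\caption{Guarantees (rounded down) and the query barrier (rounded up). The last two rows are limits as $\eps\to0$. At $\delta=0.9$ both equal $\rho(0.9)$.}
\label{values}
\medskip
\begin{tabular}{lccccc}
\toprule
Deleted fraction $\delta$ & 0.1 & 0.25 & 0.5 & 0.75 & 0.9\\
\midrule
Balanced greedy & 0.473 & 0.428 & 0.333 & 0.200 & 0.090\\
Balanced sampling & -- & -- & -- & -- & $(1-e^{-10})/10$\\
Barrier $\rho(\delta)$ & 0.604 & 0.553 & 0.433 & 0.246 & $(1-e^{-10})/10$\\
\bottomrule
\end{tabular}
\end{table}

\section{Appendix: Full Proofs}

Let $O$ be an optimal solution of Problem~\eqref{problem}. By monotonicity,
\begin{equation}\label{opt-property}
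f(X)\ge\OPT\qquad\text{whenever }|X\cap O|\ge s.
\end{equation}
We also use the equivalent form $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ of submodularity.

\subsection{Proof of Theorem \ref{greedy-theorem}}

The proof rests on two lemmas, which we prove in the next subsection. The first says that blocked elements and their blockers have low value when taken together.

\begin{lemma}\label{union-lemma}
If $I$ is $\ell$-balanced and every element of $U\subseteq V\setminus I$ is $\ell$-blocked, then
$f(A_U\cup U)\le\ell\,(|A_U|+|U|)$.
\end{lemma}

The second turns a bound on the size of the blockers into an approximation ratio.

\begin{lemma}\label{deletion-lemma}
Let $S$ be an $\ell$-balanced set of size $k$ such that every element outside $S$ is $\ell$-blocked. Suppose that $|A_U|\le a$ for all $U\subseteq V\setminus S$ with $|U|\le s$. Then
\[
\OPT\le\left(2+\frac{\min\{a,\tau\}}{s}\right)g(S).
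\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{greedy-theorem}]
Let $(S,\ell)$ be the output. The level of an element cannot increase as the solution grows, so the chosen levels are nonincreasing and $\ell$ is the smallest. Given a nonempty $A\subseteq S$, consider the element of $A$ that was added last. Its level was at least $\ell$, so $f(A)\ge\ell|A|$. Thus $S$ is $\ell$-balanced. Every element outside $S$ had level at most $\ell$ in the last step, and so it is $\ell$-blocked. Lemma~\ref{deletion-lemma} with $a=k$ gives $\OPT\le\frac{2s+\tau}{s}g(S)=\frac{2k-\tau}{k-\tau}g(S)$.

To compute $\lev(u\mid I)$, start with $A=I$. Set $\mu=f(A+u)/(|A|+1)$ and minimize the submodular function $f(A'+u)-\mu(|A'|+1)$ over $A'\subseteq I$. If the minimum is zero, then $A$ is a blocker. Otherwise replace $A$ by the minimizer and repeat. The value of $\mu$ strictly decreases. From the second replacement on, the new set is strictly better than the old one at the current $\mu$ and no better at the previous $\mu$, so it is strictly smaller. Hence $O(k)$ minimizations suffice.
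\end{proof}

The same argument applies to a nonempty starting set. If $I$ is $\lambda$-balanced and Algorithm~\ref{alg-greedy} returns $(S,\ell)$, then $S$ is $\min\{\lambda,\ell\}$-balanced and every element outside $S$ is $\ell$-blocked.

\subsection{Proofs of Lemmas \ref{union-lemma} and \ref{deletion-lemma}}

\begin{proof}[Proof of Lemma \ref{union-lemma}]
We use induction on $|U|$, the empty case being clear. Suppose that $X=A_U\cup U$ has $f(X)\le\ell|X|$, and let $u\notin U$ be blocked. The set $Y=A_u+u$ has $f(Y)\le\ell|Y|$. Since $X\cap Y\subseteq I$, we have $f(X\cap Y)\ge\ell|X\cap Y|$. Therefore
\[
f(X\cup Y)\le f(X)+f(Y)-f(X\cap Y)\le\ell|X\cup Y|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{deletion-lemma}]
Let $Z$ be a worst deletion from $S$ and let $T=S\setminus Z$. Then $g(S)=f(T)\ge\ell s$. Choose $W\subseteq O\setminus Z$ with $|W|=s$, and put $U=W\setminus S$ and $X=A_U\cup U$. Since $W\subseteq T\cup X$,
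\begin{align*}
\OPT&\le f(T\cup X)\\
&\le f(T)+f(X)-f(X\cap T)\\
&\le f(T)+\ell\,|X\setminus T|.
\end{align*}
The first line is \eqref{opt-property} and the second is submodularity. The third uses Lemma~\ref{union-lemma} for $X$ and balance for $X\cap T$. Finally, $X\setminus T=U\cup(A_U\cap Z)$ has at most $s+\min\{a,\tau\}$ elements, and $\ell\le f(T)/s$.
\end{proof}

\subsection{Proof of Proposition \ref{hard}}

\begin{proof}
Choose $p\in(1-\delta,1)$, put $q=1-p$, and choose $\alpha\in(0,q)$, so that
\[
\frac{p(1-e^{-1/p})+\alpha}{1-\alpha}\le\rho(\delta)+\eps.
\]
Let $K=\ln(1/\alpha)$. Choose $\pi>0$ with $\pi(K+1)\le\alpha/2$ and $(1-\pi)p>1-\delta$. Take $n=\lceil2k/\pi\rceil$. Place each element independently in one of three sets $L$, $N$, $P$, with probabilities $(1-\pi)p$, $(1-\pi)q$, and $\pi$.

\emph{The function.} For $a,b,y\ge0$, define
\begin{align*}
D(a,b)&=\begin{cases}e^{-a-b}&\text{if }qa-pb\le\alpha,\\
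p\,e^{-(a-\alpha)/p}+q\,e^{-(b+\alpha)/q}&\text{otherwise,}\end{cases}\\
\psi(y)&=\begin{cases}e^{-y}&\text{if }y\le\alpha,\\
e^{-\alpha}\max\{0,1+\alpha-y\}&\text{otherwise.}\end{cases}
\end{align*}
On the line $qa-pb=\alpha$ we have $(a-\alpha)/p=a+b=(b+\alpha)/q$. Thus $D$ is continuously differentiable, with
\[
-\partial_aD=e^{-\max\{a+b,\,(a-\alpha)/p\}},\qquad
-\partial_bD=e^{-\min\{a+b,\,(b+\alpha)/q\}}.
\]
The functions $D$, $-\partial_aD$, $-\partial_bD$, $\psi$, and $-\psi'$ are nonnegative and nonincreasing in each variable, where $\psi'$ is the right derivative. The same is then true of each partial derivative of $1-D(a,b)\psi(y)$. Taking the minimum with a constant preserves monotone submodularity, so
\[
f(X)=\min\left\{1-\alpha,\ 1-D\left(\tfrac{|X\cap L|}{s},\tfrac{|X\cap N|}{s}\right)\psi\left(\tfrac{|X\cap P|}{s}\right)\right\}
\]
is monotone and submodular, with $f(\emptyset)=0$.

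\emph{Queries reveal nothing.} Let $f_0(X)=\min\{1-\alpha,\,1-e^{-|X|/s}\}$. Fix a set $X$, and let $X'$ consist of its first $\min\{|X|,\lceil Ks\rceil\}$ elements. Suppose that
\begin{equation}\label{typical}
q|X'\cap L|-p|X'\cap N|\le\alpha s\qquad\text{and}\qquad|X'\cap P|\le\alpha s.
\end{equation}
Then $f(X')=f_0(X')$. If $X'\ne X$, this common value is the maximum $1-\alpha$. In either case $f(X)=f_0(X)$. The left sides in \eqref{typical} are sums of at most $(K+1)s$ independent bounded terms, with means $0$ and at most $\alpha s/2$. By Hoeffding's inequality, \eqref{typical} fails with probability $e^{-\Omega(k)}$.

Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output $S$ do not depend on the partition. For small enough $c$, a union bound shows that its run on $f$ is identical with probability $1-e^{-\Omega(k)}$. With probability $1-e^{-\Omega(k)}$ we also have $|P|\ge k$ and $|S\cap L|\ge s$. The latter holds because $(1-\pi)p>1-\delta$.

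\emph{The gap.} Assume these events. Any $s$ elements of $P$ have value $1-\alpha$, since $\psi(1)\le\alpha$. Hence $\OPT=1-\alpha$. The adversary can leave only elements of $S\cap L$. As $q>\alpha$, this gives
\[
g(S)\le1-D(1,0)=1-p\,e^{-(1-\alpha)/p}-q\,e^{-\alpha/q}\le p(1-e^{-1/p})+\alpha.
\]
The total failure probability, over the partition and the random bits, is at most $e^{-ck}$ for small $c$. By averaging, this is also true for some fixed partition.
\end{proof}

\subsection{Proof of Proposition \ref{few}}

\begin{proof}
Place each of the $4k$ elements in $L$ independently with probability $2s/k\le1/2$. Let $\beta=\lceil12s^2/k+\log_2(Qs)\rceil$, and consider the matroid rank function
\[
f(X)=\min\bigl\{s,\ |X\setminus L|+\min\{|X\cap L|,\beta\}\bigr\}.
\]
Fix $X$, and let $X'$ consist of its first $\min\{|X|,s\}$ elements. If $|X'\cap L|\le\beta$, then $f(X)=\min\{s,|X|\}$. Since $\beta$ is at least six times the mean of $|X'\cap L|$, the Chernoff bound shows that this fails with probability at most $2^{-\beta}\le1/(Qs)$.

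Fix the random bits, and let $S$ be the output on the function $\min\{s,|X|\}$. With probability at least $1-1/s$, the output on $f$ is also $S$. By the Chernoff bound, each of the events $|V\setminus L|\ge k$ and $|S\cap L|\ge s$ fails with probability at most $e^{-s/4}$. When all three events hold, $\OPT=s$ and $g(S)\le\beta$. The expected ratio is therefore at most $(\beta+1)/s+2e^{-s/4}$, and some fixed $L$ satisfies the same bound.
\end{proof}

\subsection{Proof of Theorem \ref{sampling-theorem}}\label{proof-sampling}

If $s\le\eps k$, we run balanced greedy, whose ratio is $\frac{s}{k+s}\ge(1-\eps)\frac sk\ge(1-\eps)\rho(\delta)$. So assume that $s>\eps k$. With $t=k/s$, the hypotheses give
\begin{equation}\label{ranges}
10\le t<1/\eps,\qquad k\ge100,\qquad\eps s\ge8\ln(2k)\ge40.
\end{equation}
We use the parameters
\[
\rho=\rho(\delta)=\frac{1-e^{-t}}{t},\qquad\lambda=(1-\eps)\rho,\qquad\zeta=\frac{\eps}{8t},\qquad R=\left\lceil\frac{140\,t^3\ln n}{\eps^2}\right\rceil.
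\]
Note that $\lambda k\le(1-\eps)s$ and $\lambda\le0.1$.

\emph{Guesses.} For a guess $\omega>0$ of $\OPT$, we multiply $f$ by $s/\omega$. The guess is \emph{valid} if it does not exceed the true optimum, that is, if $\OPT\ge s$ after scaling. For the scaled function, let
\[
F(X)=\min_{Y\subseteq X}\bigl(f(Y)+4|X\setminus Y|\bigr),\qquad z(X)=1-\frac{F(X)}{s}.
\]
The function $F$ is the convolution of $f$ with an additive function, so it is submodular \cite{lovasz}, and one submodular minimization evaluates it. Directly from the definition, $F(\emptyset)=0$, $F\le f$, and $0\le F(u\mid X)\le4$.

A \emph{witness} is a set $B$ with
\[
0.7k\le|B|\le k\qquad\text{and}\qquad f(B)\le\max\{\lambda(|B|+71),\ 0.93s\}.
\]
Every witness has $f(B)<s$, because $\lambda(k+71)\le s-\eps s+7.1<s$.

\emph{Moment inequalities.} An \emph{index set} is a set $J\subseteq\{1,\dots,k\}$ with $0.7k\le|J|<k$. Given $J$ and a run of Algorithm~\ref{alg-trial}, define
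\[
\eta=1-\frac{|J|}{k},\qquad\kappa=\min\{1,\,4te^t\eta\},\qquad B_j=\{v_i:i\in J,\ i<j\}.
\]
Step $j$ is \emph{active for $J$} if $j\in J$, the trial reaches the draw of $v_j$, and $z(B_j)>e^{-t}$. For such a step and $u\in C_j$, let
\[
\xi_j(u)=\frac{F(u\mid B_j)}{z(B_j)},\qquad\phi_j(u)=\exp\left(\frac{3\,(1-\xi_j(u))}{2\kappa}\right).
\]
Write $\E_j$ for the average over $C_j$ with weights proportional to $x$. An active step is \emph{violated for $J$} if $\E_j[\phi_j]>1+\zeta$. Whether a step is active or violated is determined before $v_j$ is drawn.

\emph{The algorithm.} Let $\nu$ be the $(\tau+1)$st largest singleton value of the original function. We have $\OPT\ge\nu$, because one of the best $\tau+1$ singletons survives any deletion. We have $\OPT\le s\nu$, because $O$ has $s$ elements outside the best $\tau$ singletons. If $\nu=0$, any set is optimal. Otherwise we try the guesses $\omega=s\nu(1-\eps)^i$ for $i=0,1,2,\dots$ in order.

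For each guess we start with $x_u=1/n$ and repeat Algorithm~\ref{alg-trial}. An output ends the whole algorithm, and a rejection moves to the next guess. If a trial reports a set $B$, then $J=\{j:v_j\in B\}$ is an index set. If no step is violated for $J$, we keep the weights. Otherwise we take one violated step $j$ and update
\begin{equation}\label{update}
x_u\gets x_u\,\frac{e^{-\zeta\phi_j(u)/5}}{\E_j[e^{-\zeta\phi_j/5}]}\qquad\text{for all }u\in C_j.
\end{equation}
We also reject the guess if it receives more than $R$ updates.

The analysis uses three lemmas, which are proven in the following subsections. The first describes the test.

\begin{lemma}\label{test-lemma}
Let $\ell\le\lambda$, and let $I$ be $\ell$-balanced with $|I|\le k$. If $\textsc{Test}(I,\ell)$ returns a set, that set is a witness. If it passes, then $|A_U|\le0.8k$ for every set $U$ of at most $s$ elements that are $\ell$-blocked.
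\end{lemma}

The second says that the optimal solution satisfies every moment inequality.

\begin{lemma}\label{moment-lemma}
Suppose that the guess is valid and that a trial passes the test at the start of step $j$.
\begin{itemize}
\item[(a)] If some $B\subseteq S_{j-1}$ has $|S_{j-1}\setminus B|\le0.3k$ and $F(B)<s$, then $|O\cap C_j|\ge4.75s$.
\item[(b)] If step $j$ is active for $J$, then $|O\cap C_j|\ge4.75s$, the values of $\phi_j$ lie in $[0,4.5]$, and the uniform average of $\phi_j$ over $O\cap C_j$ is at most $1$.
\end{itemize}
\end{lemma}

The third says that trials are not often wasted.

\begin{lemma}\label{trial-lemma}
For every guess and all positive weights, the probability that a trial reports a set whose index set has no violated step is at most $1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{sampling-theorem}]
Every $S_j$ is $\lambda$-balanced, because only elements of level above $\lambda$ are drawn.

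\emph{A valid guess is never rejected.} Suppose that a trial rejects a valid guess at step $j$. Then $C_j=\emptyset$, the completed set $S$ is $\ell$-balanced with $\ell<\lambda$, and the test finds a witness $B\subseteq S$. The set $B'=B\cap S_{j-1}$ has $|S_{j-1}\setminus B'|\le|S\setminus B|\le0.3k$ and $F(B')\le f(B)<s$. By Lemma~\ref{moment-lemma}(a), $C_j$ is nonempty, a contradiction.

Next we count updates. Rule \eqref{update} keeps the total weight equal to one. So the potential $\Phi=\sum_{u\in O}\ln x_u$ starts at $-k\ln n$ and is never positive. Let $\gamma=\zeta/5$. At a violated step, Hoeffding's lemma gives
\[
\ln\E_j[e^{-\gamma\phi_j}]\le-\gamma\E_j[\phi_j]+\frac{4.5^2\gamma^2}{8}\le-\gamma-0.098\zeta^2.
\]
By Lemma~\ref{moment-lemma}(b), the update raises $\Phi$ by at least
\[
\sum_{u\in O\cap C_j}\left(-\gamma\phi_j(u)+\gamma+0.098\zeta^2\right)\ge0.46\,s\zeta^2.
\]
Since $0.46\,s\zeta^2R>k\ln n$, a valid guess receives fewer than $R$ updates.

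\emph{Every output is good.} The first guess is at least $\OPT$, and only guesses above $\OPT$ are rejected. So the current guess satisfies $\omega\ge(1-\eps)\OPT$ in the original units. If the output is $S_k$, or a completed set with $\ell\ge\lambda$, then it is $\lambda$-balanced for the scaled function. In the original units,
\[
g(S)\ge\lambda\omega\ge(1-\eps)^2\rho\,\OPT\ge(1-2\eps)\rho\,\OPT.
\]
In the remaining case, $S$ is $\ell$-balanced with $\ell<\lambda$, every element outside it is $\ell$-blocked, and the test passes. Lemmas~\ref{test-lemma} and~\ref{deletion-lemma} give $\OPT\le(2+0.8t)\,g(S)\le t\,g(S)$, as $t\ge10$. Hence $g(S)\ge\OPT/t\ge\rho\,\OPT$.

\emph{Running time.} Since $\OPT\ge\nu$, one of the first $1+\lceil\eps^{-1}\ln s\rceil$ guesses is valid. By Lemma~\ref{trial-lemma}, each trial leads to an output, a rejection, or an update with conditional probability at least $1/2$. Each guess therefore uses at most $2(R+1)$ trials in expectation. A trial takes polynomial time, and $R=O(\eps^{-5}\ln n)$ by \eqref{ranges}.
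\end{proof}

\subsection{Proof of Lemma \ref{test-lemma}}

\begin{proof}
The test runs the greedy algorithm for maximum coverage on the blockers. After $\lceil2.1s\rceil$ rounds, it has covered at least $(1-e^{-2.1})|A_U|$ elements for every set $U$ of at most $s$ blocked elements \cite{nwf}. If it passes, then $|A_U|\le0.7k/(1-e^{-2.1})\le0.8k$.

Suppose that it returns $B$ in round $m$. By monotonicity and Lemma~\ref{union-lemma}, $f(B)\le\lambda(|B|+m)$. If $m\le71$, then $B$ is a witness. Otherwise the first $71$ rounds covered fewer than $0.7k$ elements. Greedy increments do not increase, so round $m$ added at most $0.01k$ elements and $|B|\le0.71k$. Using $\lambda k\le s$, $\lambda\le0.1$, and $k\ge100$, we get
\[
f(B)\le\lambda(0.71k+2.1s+1)\le0.71s+0.21s+0.01s=0.93s.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{moment-lemma}}

We first transfer Property~\eqref{opt-property} from $f$ to $F$.

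\begin{lemma}\label{cap-lemma}
Suppose that the guess is valid and that $F(X)<s$.
\begin{itemize}
\item[(a)] We have $|X\cap O|<1.25s$.
\item[(b)] Let $W\subseteq O\setminus X$ have size $s$. Either $F(u\mid X)=4$ for some $u\in W$, or the average of $F(u\mid X)$ over $W$ is at least $z(X)$. In particular, fewer than $s$ elements $u\in O\setminus X$ have $F(u\mid X)<z(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y$ attain the minimum that defines $F(X)$. Then $f(Y)<s$, so $|Y\cap O|<s$ by \eqref{opt-property}. Also $|X\setminus Y|<s/4$. This proves (a).

For (b), suppose that all gains in $W$ are below $4$. Put $X'=X\cup W$, and let $Y$ attain the minimum for $X'$. If some $u\in W$ were outside $Y$, then using the same $Y$ for $X'\setminus\{u\}$ would give $F(X'\setminus\{u\})\le F(X')-4$. Submodularity would then give $F(u\mid X)\ge4$. So $W\subseteq Y$, and
\[
s\le f(W)\le F(X')\le F(X)+\sum_{u\in W}F(u\mid X).
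\]
The last claim follows because $z(X)\le1$.
\end{proof}

We also need a numerical inequality.

\begin{lemma}\label{exp-lemma}
Let $0\le y_1\le\dots\le y_m$ with $m\ge4.75s$. If $y_s\ge4$ or $y_1+\dots+y_s\ge s$, then
$\frac1m\sum_{i=1}^me^{-3y_i/2}\le e^{-3/2}$.
\end{lemma}

\begin{proof}
Put $b=e^{-3/2}>0.223$, $p=s/m<0.211$, and $y=y_s$. If $y\ge4$, the average is at most $p+e^{-6}<b$.

Otherwise the first $s$ numbers have mean at least one, so $y\ge1$. By convexity, $b^{y_i}\le1-(1-b^y)y_i/y$ for $i\le s$. For $i>s$ we have $b^{y_i}\le b^y$. The average is therefore at most
\[
b^y+p(1-b^y)\left(1-\frac1y\right)
\le b^y+b(1-b^y)\left(1-\frac1y\right)
=b-\frac by\Bigl[1-b^{y-1}\bigl(1+(y-1)(1-b)\bigr)\Bigr].
\]
The bracket is nonnegative, because $b^{y-1}\le e^{-(y-1)(1-b)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment-lemma}]
We first show that fewer than $s$ elements of $O\setminus S_{j-1}$ are $\lambda$-blocked. If $U$ were a set of $s$ such elements, then Lemmas~\ref{union-lemma} and~\ref{test-lemma} would give $f(U)\le\lambda(0.8k+s)\le0.9s$, contrary to \eqref{opt-property}.

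For (a), suppose first that $F(S_{j-1})<s$. By Lemma~\ref{cap-lemma}, fewer than $1.25s$ elements of $O$ lie in $S_{j-1}$, and fewer than $s$ of the others fail the gain condition in $C_j$. So $|O\cap C_j|\ge k-3.25s\ge4.75s$. If instead $F(S_{j-1})\ge s$, then every element meets the gain condition. Applying Lemma~\ref{cap-lemma}(a) to $B$ gives $|O\cap S_{j-1}|\le0.3k+1.25s$. So $|O\cap C_j|\ge0.7k-2.25s\ge4.75s$.

For (b), we have $|S_{j-1}\setminus B_j|\le\eta k\le0.3k$ and $F(B_j)<s$, so (a) applies. We claim that
\begin{equation}\label{floor}
\xi_j(u)\ge1-\kappa\qquad\text{for all }u\in C_j.
\end{equation}
This is clear if $\kappa=1$. Otherwise $\kappa=4te^t\eta$, and
\[
F(u\mid B_j)\ge F(u\mid S_{j-1})\ge z(S_{j-1})\ge z(B_j)-4t\eta\ge(1-\kappa)\,z(B_j).
\]
These inequalities use, in order, submodularity, the definition of $C_j$, the bound of $4$ on gains of $F$, and $z(B_j)>e^{-t}$.

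By \eqref{floor}, the numbers $y(u)=1+(\xi_j(u)-1)/\kappa$ are nonnegative, so
\[
\phi_j(u)=e^{3/2}e^{-3y(u)/2}\le4.5.
\]
Let $W$ consist of $s$ elements of $O\cap C_j$ with the smallest values of $y$, and apply Lemma~\ref{cap-lemma}(b) with $X=B_j$. In its first case, some $u\in W$ has $\xi_j(u)\ge4$, and hence $y(u)\ge4$. In its second case, $\xi_j$ has mean at least one on $W$, and so does $y$. Lemma~\ref{exp-lemma} now shows that $\phi_j$ has average at most one on $O\cap C_j$.
\end{proof}

\subsection{Proof of Lemma \ref{trial-lemma}}

Let $H(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$. The next lemma bounds the cost of the union bound. We prove it at the end.

\begin{lemma}\label{calculus-lemma}
Let $t\ge10$ and $0<\eta\le0.3$. Put $\Delta=\eta+\frac23\min\{1,4te^t\eta\}H(\eta)$. Then
\[
e^{-t(1-\Delta)}\le\min\left\{0.056,\ e^{-t}+\eta(1-e^{-t})\right\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{trial-lemma}]
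Fix an index set $J$. Let $M_J$ be the product of $\phi_j(v_j)/(1+\zeta)$ over the steps that are active and not violated for $J$. Each factor has conditional mean at most one, and its inclusion is determined before $v_j$ is drawn. Hence $\E[M_J]\le1$. There are at most $e^{kH(\eta)}$ index sets of size $(1-\eta)k$, and at most $k$ possible sizes. By Markov's inequality and a union bound, with probability at least $1/2$,
\begin{equation}\label{good}
M_J\le2k\,e^{kH(\eta)}\qquad\text{for all index sets }J.
\end{equation}

Assume \eqref{good}, and suppose that the trial reports a set $B$ whose index set $J$ has no violated step. By Lemma~\ref{test-lemma}, $B$ is a witness. We derive a contradiction by showing that
\begin{equation}\label{residual}
z(B)\le e^{\eps/4}e^{-t(1-\Delta)}.
\end{equation}
This is immediate if $z(B)\le e^{-t}$. Otherwise $z(B_j)\ge z(B)>e^{-t}$ for all $j\in J$, so every step of $J$ contributes to $M_J$. Taking logarithms in \eqref{good} gives
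\[
\sum_{j\in J}\xi_j(v_j)\ge|J|-\frac{2\kappa}{3}\bigl(kH(\eta)+k\zeta+\ln(2k)\bigr)\ge k(1-\Delta)-\frac{\eps s}{4}.
\]
The last step uses $k\zeta=\eps s/8$ and $\ln(2k)\le\eps s/8$. By definition, $z(B_j+v_j)=z(B_j)(1-\xi_j(v_j)/s)$, and these factors are positive. Since $z(\emptyset)=1$,
\[
z(B)=\prod_{j\in J}\left(1-\frac{\xi_j(v_j)}{s}\right)\le\exp\left(-\frac1s\sum_{j\in J}\xi_j(v_j)\right),
\]
which proves \eqref{residual}.

For $\eps\le1/2$ we have $e^{\eps/4}\le1+\eps/3$. Lemma~\ref{calculus-lemma} and \eqref{residual} then give
\[
z(B)\le e^{-t(1-\Delta)}+0.02\eps.
\]
The first bound of the lemma yields $z(B)<0.07$, so $F(B)>0.93s$. The second yields
\[
F(B)\ge s(1-\eta)(1-e^{-t})-0.02\eps s=\rho|B|-0.02\eps s\ge\lambda|B|+0.67\eps s,
\]
where we used $\rho|B|\ge0.69s$. By \eqref{ranges}, $0.67\eps s>7.1\ge71\lambda$. As $f\ge F$, the set $B$ is not a witness. This is the desired contradiction.
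\end{proof}

\begin{proof}[Proof of Lemma \ref{calculus-lemma}]
The function $\eta+\frac23H(\eta)$ is an upper bound on $\Delta$, and it increases on $(0,0.3]$. It is below $0.32$ at $\eta=0.1$ and below $0.708$ at $\eta=0.3$. Thus $e^{-t(1-\Delta)}\le e^{-2.92}<0.056$, which is the first bound.

For the second bound, note that $e^{-t}+\eta(1-e^{-t})\ge\eta$. If $\eta\ge0.1$, the first bound suffices. If $t^{-2}\le\eta\le0.1$, then $e^{-t(1-\Delta)}\le e^{-0.68t}\le t^{-2}\le\eta$.

Finally, let $\eta\le t^{-2}$ and put $M=4te^t$. We have $H(\eta)\le\eta\ln(e/\eta)$. Since $\eta\ln(e/\eta)$ increases on $(0,1]$, the function $\min\{1,M\eta\}\ln(e/\eta)$ is largest at $\eta=1/M$. Its value there is $t+1+\ln(4t)\le1.5t$. Hence $\Delta\le(1+t)\eta\le1.1t\eta$, and so $t\Delta\le1.1$. Using $e^y\le1+2y$ on $[0,1.1]$, we obtain
\[
e^{t\Delta}\le1+2.2t^2\eta\le1+(e^t-1)\eta.
\]
Multiplying by $e^{-t}$ completes the proof.
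\end{proof}

\end{document}
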